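# A Polynomial-Time Approximation to Optimal Conformal Control for Prespecified Coverage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal PID control keeps one running count of coverage errors small on every data sequence. We study how to control many counts at once (windows, groups and kernels, at several resolutions) while giving up as little accuracy as possible. For bounded scores, and any two-sided linear constraints whose weights are known in advance, we give a randomized polynomial-time controller. On every sequence, it meets the constraints with tolerances multiplied by $3/\alpha$ plus a discrepancy term. That term is bounded for polynomially many windows, unimodal kernels and groups of bounded overlap, once the tolerances exceed a polylogarithmic size. When the conditional score densities are bounded below, its regret against any scorecaster is within a constant factor, plus a constant, of the minimax regret for the original constraints. This benchmark allows unlimited computation.

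One ingredient applies to any efficiently checkable constraint on the errors. An efficient rule that meets the constraint with inverse-polynomial probability in a coin-tossing simulation can be converted, in polynomial time and with a regret bound, into a one-step-ahead method that meets it on every sequence. Under standard complexity assumptions, the discrepancy term cannot be removed, and the conversion has no two-step-ahead analogue.

## 1 Introduction

A forecaster whose intervals cover 90% of the time overall may still fail every winter, or every Monday, or for ten weeks in a row. Users therefore want coverage on many overlapping sets of times. Each added requirement forces the forecaster to react to random fluctuations in its own errors, and these reactions cost accuracy.

We use the adversarial setting of Gibbs and Candès [GC21]. Fix a horizon $T\ge2$ and a level $\alpha\in(0,1/2]$, and write $\sigma^2=\alpha(1-\alpha)$. At time $t$, a *scorecaster* proposes a threshold $\hat q_t\in[0,b]$. A method then picks $q_t\in[0,b]$ and issues
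$$\mathcal C_t=\{y: s_t(x_t,y)\le q_t\}.$$
The score $s_t=s_t(x_t,y_t)\in(0,b]$ is revealed, and $\mathrm{err}_t=\mathbf 1\{s_t>q_t\}$. Thus $q_t=b$ forces coverage and $q_t=0$ forces an error.

Angelopoulos, Candès and Tibshirani [ACT23] obtain long-run coverage by adding to $\hat q_t$ a saturating function of $\sum_{i<t}(\mathrm{err}_i-\alpha)$. They end by proposing kernel-weighted integrators, and combinations of them across resolutions. We ask how such a combination should be built, and whether it can be as accurate as the best possible method.

A *specification* is a nonempty set $A\subseteq\{0,1\}^T$ of acceptable error sequences. Any family of two-sided constraints on weighted error counts can be written as
$$A=\Big\{e:\ \Big\|\sum_{t=1}^T(e_t-\alpha)u_t\Big\|\le1\Big\},\tag{1}$$
for vectors $u_t\in\mathbb R^m$ with $\|u_t\|_2\le1$ and a seminorm $\|\cdot\|$. We measure accuracy by the regret in quantile loss,
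$$R_T=\sum_{t=1}^T\big[\rho(s_t-q_t)-\rho(s_t-\hat q_t)\big],\qquad \rho(x)=x_+-\alpha x .$$
For absolute residual scores, $2R_T/\alpha$ is the excess interval score.

There is a simple benchmark. Let $P$ be the law of $T$ independent Bernoulli($\alpha$) variables, and put
$$\Pi=\log\big(1/P(A)\big).$$
When the data are random, let $p_t$ be the probability of an error given everything determined before $s_t$, including $q_t$. If the errors always lie in $A$, their law has relative entropy at least $\Pi$ with respect to $P$. The chain rule, convexity and the bound $\mathrm{kl}(p,\alpha)\le(p-\alpha)^2/\sigma^2$ on binary relative entropy give
$$\sum_t\mathbb E(p_t-\alpha)^2\ge\sigma^2\,\Pi.\tag{2}$$
For i.i.d. uniform scores and $\hat q_t=(1-\alpha)b$, the expected regret at time $t$ is $\frac b2\mathbb E(p_t-\alpha)^2$. So on these data, every method that enforces $A$ has
$$\mathbb E R_T\ge b\sigma^2\,\Pi/2.\tag{3}$$

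The natural way to approach this bound is to imitate $P(\,\cdot\mid A)$. For a single count, dynamic programming does so. For overlapping constraints its state space is exponential, $P(A)$ can be exponentially small, and it is NP-hard even to find a point of $A$. We show that the benchmark can nevertheless be approximated efficiently.

### 1.1 Peek at results: methods

Our controller first chooses a *level* $a_t\in[0,1]$, the error probability it would like to have at time $t$. It then converts that level into a threshold near $\hat q_t$. Three ideas determine the level.

1. *Error planning (feedforward).* We relax the binary errors to real numbers, which replaces $P(\,\cdot\mid A)$ by a log-concave law. A population of plans is drawn from this law one coordinate at a time, and each plan leans toward the error just observed.

2. *Kernel integration (feedback).* The average plan $\bar z_t$ follows $\mathrm{err}_t-\alpha$ closely. An integrator with kernel $\langle u_i,u_t\rangle$ absorbs the difference. Writing $\bar c_t$ for the plans' forecast of their next value, the level is
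$$a_t=\alpha+\bar c_t-\beta\sum_{i<t}\langle u_i,u_t\rangle(\mathrm{err}_i-\alpha-\bar z_i).\tag{4}$$

3. *Saturation by simulation.* Rule (4) is designed for errors that really occur with probability $a_t$. We simulate its future after each possible next error, and tilt the level toward the safer outcome. This gives a guarantee on every sequence.

Call a score process *$\mu$-smooth* if, given everything determined before it, $s_t$ falls in each interval $I\subseteq(0,b]$ with probability at least $\mu|I|$. No stationarity is required, and the scorecaster may be arbitrarily wrong.

Throughout, $C$ denotes constants depending only on $\alpha$. Running time counts real arithmetic operations and evaluations of the Euclidean distance to the unit ball of $\|\cdot\|$.

**Theorem 1.** *Let $A$ be as in (1), with the vectors and the seminorm known in advance. Let $w\ge\mathbb E\|G\|$ be given, where $G\sim N(0,I_m)$, and let $0<\varepsilon\le1/T$. There is a randomized method, with expected running time polynomial in $T$, $m$ and $\log(1/\varepsilon)$, such that for every scorecaster:*

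*(a) On every sequence, whatever the method's random draws,*
$$\Big\|\sum_t(\mathrm{err}_t-\alpha)u_t\Big\|\le\frac3\alpha+Cw\sqrt{\log T}.$$

*(b) For every $\mu>0$ and every $\mu$-smooth process,*
$$\mathbb ER_T\le\frac C\mu\Big(\Pi+\log\log\frac{16}{\mu b}\Big).$$

*(c) On every sequence, with probability at least $1-\varepsilon$,*
$$R_T\le Cb\sqrt{T\big(\Pi+\log\log(16T)\big)}.$$

*(d) A rank-based version satisfies (a) for arbitrary real scores, using thresholds in $[-\infty,\infty]$. For i.i.d. continuous scores it has $\sum_t\mathbb E(p_t-\alpha)^2\le C(\Pi+\log T)$.*

The method is told neither $\Pi$ nor $\mu$. For fixed $\alpha$ and $\mu b$, part (b) matches (3) up to a constant factor and an additive $O(b)$. This holds for each specification separately, and the factor does not depend on $T$ or on the number of constraints. Part (d) matches (2) up to a constant factor and an additive $O(\log T)$. These are bicriteria statements: we meet enlarged tolerances at the cost that is necessary for the original ones.

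The third idea does not need the form (1). A *level rule* is any randomized algorithm that announces $a_t$, receives a bit $e_t$, and updates its state. To *simulate* it is to supply $e_t\sim\mathrm{Bernoulli}(a_t)$. Its *spending* is
$$\Lambda=\sum_{t=1}^T\log\ell(a_t,e_t),\qquad \ell(a,e)=1+\frac{(a-\alpha)(e-\alpha)}{\sigma^2}.$$
Note that $\ell(a,1)=a/\alpha$ and $\ell(a,0)=(1-a)/(1-\alpha)$.

**Theorem 2.** *Let $A$ be any specification, given by a membership test. Suppose that a simulated level rule has $e\in A$ and $\Lambda\le B$ with probability at least $v$, for known $B\ge0$ and $v>0$. Then there is a method whose errors lie in $A$ on every sequence. It obeys the bounds in (b) and (c), and its rank-based version obeys the i.i.d. bound in (d), with $\Pi$ replaced by $B+\log(2/v)$. Its expected number of simulations, membership tests and other operations is polynomial in $T$, $1/v$ and $\log(1/\varepsilon)$.*

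### 1.2 Peek at results: examples

**Lists of linear constraints.** Suppose we require $|\sum_tW_{jt}(\mathrm{err}_t-\alpha)|\le1$ for $j\le N$. Factor $W=ZU$, where the columns $u_t$ of $U$ have length at most one. The least possible value of the largest row length of $Z$ is the factorization norm $\gamma_2(W)$, and a semidefinite program finds it [MNT20].

Take $\|y\|=\|Zy\|_\infty$. The distance to the unit ball is then a convex quadratic program, and we can use $w=\gamma_2(W)\sqrt{2\log(2N)}$. Theorem 1 enlarges the tolerances by the factor
$$3/\alpha+C\gamma_2(W)\log(NT).\tag{5}$$

**Multi-resolution coverage.** Fix a family of groups of times, such as weekdays, seasons and holidays, with each time in at most $k$ groups. Let constraint $j$ be
$$\Big|\sum_{t\in G_j}\kappa_j(t)(\mathrm{err}_t-\alpha)\Big|\le h_j .$$
Here $G_j$ is one of the groups, and $\kappa_j$ is any unimodal function with values in $[0,1]$. This allows trailing windows, exponential discounting and Gaussian kernels, at arbitrary locations and bandwidths.

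Let $u_t$ indicate the pairs (group, dyadic interval) that contain $t$, divided by $\sqrt{k(1+\log_2T)}$. Each $\kappa_j$ is an average of indicators of intervals. Each interval is a disjoint union of at most $2(1+\log_2T)$ dyadic ones. Hence
$$\gamma_2(W)\le\sqrt{2k}\,(1+\log_2T)/\min_jh_j .$$
If all $h_j\ge\sqrt k\log T\log(NT)$, the factor (5) is a constant. So every such combination can be enforced in polynomial time, within constant factors of both its tolerances and its optimal regret (up to the additive $O(b)$).

**Backtests.** Let $A$ be the acceptance region of any efficiently computable test of the error sequence that accepts i.i.d. Bernoulli($\alpha$) errors with probability at least $1/2$. The constant rule $a_t=\alpha$ has $\Lambda=0$. By Theorem 2, any scorecaster can be corrected in polynomial time so that it passes the test on every sequence. On smooth processes the expected total regret is bounded independently of $T$.

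### 1.3 Related work

The closest papers study the cost of controlling a single count. Gui, Barber and Ma [GBM26] and Liang, Ren and Chen [LRC26] find the optimal tradeoffs between its growth rate and conditional coverage on i.i.d. data. Liu [Liu26] finds the optimal excess set size under a one-sided quota. Liu conditions Bernoulli errors on the feasible paths using a table of counts, proves a relative entropy lower bound, and implements levels by ranks. Inequality (2) and our rank-based version follow these ideas.

Our contribution is an efficient controller with near-optimal cost for an arbitrary family of counts. Our results do not contain the one-sided guarantee of [Liu26] or the per-time bound of [LRC26].

Group-conditional methods [BGJ+22, AJT25, RKR25] allow group membership to be revealed online, which we do not. Their general bounds on error counts are at least of order $\sqrt T$, and they are not compared with the best method for a given list of tolerances. Yang, Candès and Lei [YCL24] plan coverage levels by dynamic programming over a short horizon.

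We borrow several tools.

- The feedback in (4) is the self-balancing walk of Alweiss, Liu and Sawhney [ALS21], applied to the gap between the errors and the plans.
- Gaussian measure and volume are standard in vector balancing [Ban98, DNTT18]. There the aim is one good coloring, whereas we need a sequential law with nearly maximal entropy.
- Averaging coupled plans is inspired by Marton's barycentric couplings [Mar96].
- Etesami, Mahloujifar and Mahmoody [EMM20] use Monte Carlo estimates to steer a random sequence into a black-box set with few changes. Theorem 2 uses such estimates for adversarial data and regret.
- The conversion of levels to thresholds is a form of defensive forecasting [VTS05, CKZV10], with a mixture over gains as in [KvE15].

## 2 Methods

We build the level rule in Sections 2.1 and 2.2, make its guarantee certain in Section 2.3, and produce thresholds in Section 2.4. Three published results are used.

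- **Marginals** [Pré73]. Integrating a log-concave function over some of its variables gives a log-concave function of the rest.
- **Talagrand's comparison theorem** [Ver18, §8.6]. If $\mathbb Ee^{\langle\theta,X\rangle}\le e^{\tau^2\|\theta\|_2^2/2}$ for all $\theta$, then $\mathbb E\|X\|\le C_0\tau\,\mathbb E\|G\|$ for every seminorm. Here $C_0$ is an absolute constant.
- **Sampling** [AK91, LV07]. Let $f$ be convex and $L$-Lipschitz on $[-3,3]^k$. The density proportional to $e^{-f}$ can be sampled within total variation $\delta$ using $\mathrm{poly}(k,L,1/\delta)$ operations and evaluations of $f$.

### 2.1 Error planning

Let $U$ be the matrix with columns $u_t$, and set
$$\lambda=\frac3\alpha,\qquad \beta=\frac{\alpha^2}{800\log(100T)},\qquad \mathcal K=\{y:\|y\|\le\lambda\}.$$
For $z\in\mathbb R^T$, define a residual and a penalty by
$$r(z)=Uz-\mathrm{proj}_{\mathcal K}(Uz),\qquad\varphi(z)=\tfrac\beta2\|r(z)\|_2^2 .$$
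The *planning law* $\nu$ has density proportional to $e^{-\varphi}$ on $[-3,3]^T$. Put
$$H=-\log\mathbb E_{\rm unif}\,e^{-\varphi},$$
where "unif" is the uniform law on this cube.

The first proposition says that plans nearly meet the constraints, that they rarely call for a large move, and that they cost at most a constant times the benchmark.

**Proposition 1.** *Let $z\sim\nu$ and $M_t=\mathbb E[z_t\mid z_{<t}]$. Then:*

*(i) $\mathbb Ee^{\langle\theta,r(z)\rangle}\le e^{\|\theta\|_2^2/(2\beta)}$ for all $\theta$.*

*(ii) $\mathbb Ee^{x|M_t|}\le2e^{11\beta x^2}$ for all $x\ge0$.*

*(iii) $\mathrm{KL}(\nu\,\|\,\mathrm{unif})\le H\le1+2\Pi/\alpha^2$.*

*Proof.* We start with a form of Anderson's inequality. Let $f$ be even and convex, let $L$ be linear, and let $z$ have density proportional to $e^{-f(Lz)}$ on the cube. The integral of $e^{-f(Lz-\theta)}$ over the cube is even and log-concave in $\theta$, so it is largest at zero. Hence
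$$\mathbb E\exp\{f(Lz)-f(Lz-\theta)\}\le1.\tag{6}$$

(i) Take $f=\frac\beta2\mathrm{dist}(\cdot,\mathcal K)^2$ and $L=U$. The gradient of $f$ is $\beta$-Lipschitz and equals $\beta r(z)$ at $Uz$. So
$$f(Uz)-f(Uz-\theta/\beta)\ge\langle\theta,r(z)\rangle-\|\theta\|_2^2/(2\beta).$$
Now apply (6).

(ii) The derivative of $(9-z_t^2)e^{-\varphi}$ in $z_t$ integrates to zero over $[-3,3]$. This gives
$$M_t=-\tfrac12\mathbb E\big[(9-z_t^2)\,\partial_t\varphi\mid z_{<t}\big],\qquad\text{so}\qquad|M_t|\le\tfrac92\,\mathbb E\big[|\partial_t\varphi|\mid z_{<t}\big].$$
Since $\partial_t\varphi=\beta\langle u_t,r\rangle$, the claim follows from (i) and Jensen's inequality.

(iii) The relative entropy equals $H-\mathbb E_\nu\varphi$, which is at most $H$. We bound $H$ in two steps.

*Step 1: the penalty can be made Lipschitz.* Let
$$\tilde\varphi(z)=\min_y\big\{\varphi(z-y)+\|y\|_1/3\big\}.$$
This function is even, convex and $\frac13$-Lipschitz in each coordinate, and $0\le\tilde\varphi\le\varphi$. Also $\tilde\varphi(z)-\beta z_t^2/2$ is concave in $z_t$, since it is a minimum of functions that are concave in $z_t$. Thus $\partial_t\tilde\varphi$ exists and is $\beta$-Lipschitz in $z_t$.

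Draw $z$ from the density proportional to $e^{-\tilde\varphi}$ on the cube. Applying (6) along coordinate $t$ gives $\mathbb Ee^{x\partial_t\tilde\varphi}\le e^{\beta x^2/2}$. So $|\partial_t\tilde\varphi(z)|<1/3$ for all $t$, with probability at least $1-2Te^{-1/(18\beta)}\ge1/2$.

At such a point the minimizer $y$ is zero. Indeed, if $y_t\ne0$, shifting $y_t$ toward zero and $z_t$ by the same amount lowers $\tilde\varphi$ at rate at least $1/3$. Therefore $\tilde\varphi=\varphi$ there, and
$$H\le\log2-\log\mathbb E_{\rm unif}\,e^{-\tilde\varphi}.$$

*Step 2: replace the coordinates by bits.* Define
$$\Phi_t(x_1,\dots,x_t)=-\log\mathbb E_{\rm unif}\exp\{-\tilde\varphi(x_1,\dots,x_t,z_{t+1},\dots,z_T)\}.$$
Each $\Phi_t$ is convex and $\frac13$-Lipschitz in each coordinate. Draw $e\sim P(\,\cdot\mid A)$ and let $p_t=\mathbb E[e_t\mid e_{<t}]$. Put $x_t=\lambda(e_t-\alpha)$, which lies in $\{-3,\lambda-3\}$. Then $Ux\in\mathcal K$, so $\Phi_T(x)=0$.

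Fix $e_{<t}$. Let $y\mapsto f_0+\Delta y$ be the affine function that agrees with $\Phi_t(x_{<t},y)$ at $y=-3$ and $y=\lambda-3$. We have $|\Delta|\le1/3$. Because $\lambda-3\ge3$, this chord lies above $\Phi_t(x_{<t},\cdot)$ on $[-3,3]$. Hence
$$\Phi_{t-1}(x_{<t})\le f_0-\log\frac{\sinh3\Delta}{3\Delta}\le f_0-\log\big(1+\tfrac32\Delta^2\big)\le f_0-\Delta^2 .$$
On the other hand, $\mathbb E[\Phi_t(x_{\le t})\mid e_{<t}]=f_0+\lambda\Delta(p_t-\alpha)$. Subtracting and maximizing over $\Delta$,
$$\Phi_{t-1}-\mathbb E[\Phi_t\mid e_{<t}]\le\lambda^2(p_t-\alpha)^2/4 .$$
Pinsker's inequality and the chain rule give $\sum_t\mathbb E(p_t-\alpha)^2\le\Pi/2$. Thus $\Phi_0\le\lambda^2\Pi/8$, and Step 1 completes the proof. ∎

### 2.2 Kernel integration

A single plan differs from the binary errors by noise of constant variance at every step. Absorbing that noise can cost far more than $\Pi$. We remove it by averaging
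$$n=\lceil14400\,T/\alpha^2\rceil$$
plans $z^1,\dots,z^n$, all coupled to the same bits. Convexity keeps the average close to the constraint set.

A bar denotes an average over plans. Start from $S_0=0\in\mathbb R^m$, and at time $t$ do the following.

1. Independently for each $j$, draw two independent values from $\nu(z_t\in\cdot\mid z^j_{<t})$. Let $c_t^j$ be their midpoint and $g_t^j$ half their distance.
2. Let $f_t=\beta\langle u_t,S_{t-1}\rangle$. Announce $a_t=\alpha+\bar c_t-f_t$, clipped to $[0,1]$.
3. Receive $e_t$ and set $\xi_t=e_t-a_t$. Draw independent signs $\zeta_t^j\in\{\pm1\}$ with mean $\xi_t$. Set $z_t^j=c_t^j+\zeta_t^jg_t^j$.
4. Set $d_t=\xi_t-(\bar z_t-\bar c_t)$ and $S_t=S_{t-1}+(d_t-f_t)u_t$.

If $a_t$ is not clipped, then $d_t-f_t=e_t-\alpha-\bar z_t$. So until the first clipping this is rule (4).

**Proposition 2.** *When this rule is simulated, each of the following holds with probability at least $0.9$:*
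$$\Big\|\sum_t(e_t-\alpha)u_t\Big\|\le\lambda+\frac{100\,C_0w}{\sqrt\beta},\qquad\qquad\Lambda\le C(H+1).\tag{7}$$

*Proof.* *Each plan has law $\nu$.* Condition on the past and on the draws in step 1. Then $\xi_t$ has mean zero, so each $\zeta_t^j$ is a fair sign. Thus $z_t^j$ is a fair choice between its two draws. Given the past alone, it therefore has law $\nu(\cdot\mid z^j_{<t})$. By induction $z^j\sim\nu$, whether or not clipping occurs.

The same conditioning shows that $d_t$ is a martingale difference. Also $|d_t|\le4$, since $|\xi_t|\le1$ and $g_t^j\le3$.

*The integrator is stable.* For $\theta'=\theta-\beta\langle\theta,u_t\rangle u_t$, we have
$$\langle\theta,S_t\rangle=\langle\theta',S_{t-1}\rangle+d_t\langle\theta,u_t\rangle,\qquad\|\theta'\|_2^2\le\|\theta\|_2^2-\beta\langle\theta,u_t\rangle^2 .$$
Hoeffding's lemma and induction on $t$ give
$$\mathbb Ee^{\langle\theta,S_t\rangle}\le e^{8\|\theta\|_2^2/\beta}.\tag{8}$$
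Expanding the square gives $\mathbb E\|S_t\|_2^2\le\mathbb E\|S_{t-1}\|_2^2-\mathbb Ef_t^2/\beta+\mathbb Ed_t^2$. Summing over $t$,
$$\sum_t\mathbb Ef_t^2\le\beta\sum_t\mathbb Ed_t^2.\tag{9}$$

*Clipping is rare.* Let $M^j_t$ be the value of $M_t$ on plan $j$. By Jensen's inequality, $\bar M_t$ obeys the bound in Proposition 1(ii). Given the past, $\bar c_t$ has mean $\bar M_t$ and variance at most $9/n$. These facts and (8) yield
$$\mathbb P\big(|\bar M_t|>\tfrac\alpha4\big)\le2e^{-\alpha^2/(704\beta)},\qquad
\mathbb P\big(|\bar c_t-\bar M_t|>\tfrac\alpha4\big)\le\frac{144}{n\alpha^2},\qquad
\mathbb P\big(|f_t|>\tfrac\alpha2\big)\le2e^{-\alpha^2/(128\beta)} .$$
By a union bound, clipping ever occurs with probability at most $0.05$.

*The constraint holds.* Without clipping, $\sum_t(e_t-\alpha)u_t=U\bar z+S_T$. The seminorm of this vector is at most
$$\lambda+\frac1n\sum_j\|r(z^j)\|+\|S_T\|.$$
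By Proposition 1(i), (8) and Talagrand's theorem, the last two terms have total expectation at most $5C_0w/\sqrt\beta$. Markov's inequality gives the first claim.

*The spending is small.* Let $\tau_t$ be the total variation distance between $\nu(z_t\in\cdot\mid z_{<t})$ and the uniform law on $[-3,3]$. Pinsker's inequality and the chain rule give $\sum_t\mathbb E_\nu\tau_t^2\le H/2$.

For two uniform draws, the midpoint has mean $0$ and the half-distance has mean $1$. (This is the reason for the choice of cube.) For each plan, the conditional means of $c_t^j$ and $g_t^j-1$ are therefore at most $6\tau_t$ in absolute value. By Jensen's inequality and conditional independence across plans,
$$\sum_t\mathbb E\bar c_t^{\,2}\le18H+\frac{9T}n,\qquad\sum_t\mathbb E(1-\bar g_t)^2\le18H+\frac{9T}n .$$
Next, write
$$d_t=\xi_t(1-\bar g_t)-\frac1n\sum_j(\zeta_t^j-\xi_t)g_t^j .$$
Given everything before the signs are drawn, the last term has mean zero and variance at most $9/n$. So $\sum_t\mathbb Ed_t^2\le18H+1$.

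Clipping only brings $a_t$ closer to $\alpha$, so (9) gives
$$\mathcal E:=\sum_t\mathbb E(a_t-\alpha)^2\le2\sum_t\mathbb E\big(\bar c_t^{\,2}+f_t^2\big)\le37H+1 .$$
Finally, $\log\ell\le\ell-1$ implies $\sigma^2\Lambda\le\sum_t(a_t-\alpha)^2+\sum_t(a_t-\alpha)\xi_t$. The second sum is a martingale with second moment at most $\mathcal E$. Hence
$$\mathbb E\Lambda_+\le(\mathcal E+\sqrt{\mathcal E})/\sigma^2,\tag{10}$$
and Markov's inequality gives the second claim. ∎

### 2.3 Saturation by simulation

Real errors need not follow the announced levels. All we can force is $e_t=0$ at level $0$ and $e_t=1$ at level $1$. Call bits with these two properties *obedient*.

An adversary could drive a level rule into states where success is too unlikely to estimate by sampling. We prevent this by subtracting a margin from the estimated success probability, so that the level saturates before such a state is reached.

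Take the setting of Theorem 2. Let the state of the rule record all bits and levels so far, and determine the next level. Call a completed run *successful* if $e\in A$ and $\Lambda\le B$. Let $V(\omega)$ be the probability of success when the simulation continues from state $\omega$. Set $\delta=v/(10T)$.

To *select* from a distribution over states, draw $k$ states and continue the simulation $k$ times from each. Keep the state with the highest success frequency $\hat V$. If $\hat V>0$, also store one successful continuation of it.

First select an initial state $\omega_0$, repeating until its frequency satisfies $\hat V_0\ge v-2\delta$. Put $Y_0=\hat V_0-3\delta T$, so that $Y_0\ge v/2$.

At time $t$, let $a_t$ be the level of the current state $\omega_{t-1}$. For each $e\in\{0,1\}$, select a state $\omega_t^e$ from the successors of $\omega_{t-1}$ under the bit $e$. Let $\hat V_t^e$ be its frequency, and announce
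$$a_t'=\frac{a_tY_t^1}{a_tY_t^1+(1-a_t)Y_t^0},\qquad\text{where}\quad Y_t^e=\big(\hat V_t^e-3\delta(T-t)\big)_+ .\tag{11}$$
After seeing $e_t$, take $\omega_t$, $\hat V_t$ and $Y_t$ to be the quantities with superscript $e_t$.

If the denominator in (11) is ever zero, switch to the stored continuation of $\omega_{t-1}$. Its bits are then announced as the remaining levels.

**Proposition 3.** *For a suitable $k=O(\delta^{-2}\log(T/(\delta\varepsilon)))$, the following holds for any obedient bits, even adaptively chosen ones. The sequence $e$ always lies in $A$. With probability at least $1-\varepsilon$, the announced levels spend at most $B+\log(2/v)$.*

*Proof.* While (11) is in use, obedience gives $Y_t>0$. So a successful continuation is always in store. If we switch to it, obedience makes us follow it into $A$. Otherwise $Y_T>0$, which means that the final state is itself successful. This proves the first claim.

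A random variable in $[0,1]$ is at least its mean minus $\delta$ with probability at least $\delta$. Together with Hoeffding's inequality, this shows that outside an event of probability
$$(2T+1)\big(e^{-k\delta}+2ke^{-2k\delta^2}\big)\le\varepsilon,$$
every selection has two properties:

- the kept frequency is within $\delta$ of the true value $V$ of the kept state;
- the kept frequency is at least the mean of $V$ over the distribution selected from, minus $2\delta$.

Each selection uses fresh draws, so this remains true for adaptive bits. When these properties hold, the first initial selection is accepted, and
$$a_tY_t^1+(1-a_t)Y_t^0\ \ge\ V(\omega_{t-1})-2\delta-3\delta(T-t)\ \ge\ \hat V_{t-1}-3\delta(T-t+1)\ =\ Y_{t-1}.$$
So we never switch, and (11) gives $\ell(a'_t,e_t)\le\ell(a_t,e_t)\,Y_t/Y_{t-1}$. Multiply over $t$. The final state is successful, $Y_T\le1$ and $Y_0\ge v/2$. Hence the product is at most $2e^B/v$. ∎

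### 2.4 Scorecasting

It remains to turn a level $a_t$ into a threshold without knowing the score distribution. We shift the scorecast, using a mixture of logistic response curves.

For $k=0,\dots,\lceil\log_2T\rceil$, let $\eta_k=4\cdot2^{-k}/b$. Define curves $\pi_{t,k}$ and weights $J_{t,k}$ by
$$\operatorname{logit}\pi_{t,k}(q)=\operatorname{logit}\alpha-\eta_k(q-\hat q_t),\qquad
J_{t,k}=\frac{\prod_{i\le t}\ell(\pi_{i,k}(q_i),\mathrm{err}_i)}{(k+1)(k+2)} .$$
Let $\pi_t$ be the average of the curves $\pi_{t,k}$ with weights proportional to $J_{t-1,k}$. It is continuous and strictly decreasing, with values in $(0,1)$. Choose $q_t\in[0,b]$ to make $\pi_t(q_t)$ as close as possible to $a_t$.

**Proposition 4.** *Let $a_t$ be any levels, and let $\Lambda$ be their spending on the resulting errors. These errors are obedient, and on every sequence*
$$R_T\le b\sqrt{T\big(\Lambda_++2\log(3+\log_2T)\big)} .$$
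*On every $\mu$-smooth process,*
$$\mathbb ER_T\le\frac1{2\mu}\Big(\mathbb E\Lambda_++2\log\big(3+\log_2\tfrac1{\mu b}\big)\Big).$$

*Proof.* If $\pi_t(q_t)>a_t$, then $q_t=b$ and $\mathrm{err}_t=0$. If $\pi_t(q_t)<a_t$, then $q_t=0$ and $\mathrm{err}_t=1$. This gives obedience. It also shows that $\ell(\pi_t(q_t),\mathrm{err}_t)\le\ell(a_t,\mathrm{err}_t)$ in every case. Since $\ell$ is affine in its first argument and $\sum_kJ_{0,k}\le1$, we get $\sum_kJ_{T,k}\le e^\Lambda$.

Let $\Delta_t=q_t-\hat q_t$. By Hoeffding's lemma,
$$\log\ell(\pi_{t,k}(q_t),\mathrm{err}_t)\ge\eta_k\Delta_t(\alpha-\mathrm{err}_t)-\eta_k^2\Delta_t^2/8 .$$
So for each $k$,
$$\sum_t\Delta_t(\alpha-\mathrm{err}_t)\le\frac{\Lambda_++2\log(k+2)}{\eta_k}+\frac{\eta_k}8\sum_t\Delta_t^2.\tag{12}$$

The number $\alpha-\mathrm{err}_t$ is a subgradient of $q\mapsto\rho(s_t-q)$ at $q_t$. Hence the left side of (12) bounds $R_T$. Put $L=\Lambda_++2\log(3+\log_2T)$. If $L\ge T$, the first bound follows from $R_T\le bT$. Otherwise take $k=\lceil\log_2\sqrt{T/L}\,\rceil$ and use $|\Delta_t|\le b$.

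On a $\mu$-smooth process, the conditional expected loss is $\mu$-strongly convex on $[0,b]$. Therefore
$$\mathbb ER_T\le\mathbb E\sum_t\big[\Delta_t(\alpha-\mathrm{err}_t)-\mu\Delta_t^2/2\big].$$
Take $k=\lceil\log_2(1/(\mu b))\rceil$, so that $2\mu<\eta_k\le4\mu$, and apply (12). If this $k$ is outside our range, then $\mu b<1/T$, and $R_T\le bT<1/\mu$ suffices. ∎

The logarithms of $\pi_t$ and $1-\pi_t$ are $(4/b)$-Lipschitz. So locating an interior solution $q_t$ to within $b/T$, by bisection, adds at most $4$ to $\Lambda_+$ in these bounds.

**The rank-based version.** Let $k_t=\lfloor ta_t\rfloor$ if $a_t\le1/2$, and $k_t=\lceil ta_t\rceil$ otherwise. Take $q_t$ to be the $k_t$-th largest past score, with $q_t=\infty$ if $k_t=0$ and $q_t=-\infty$ if $k_t=t$. The errors are again obedient.

Suppose that the scores are i.i.d. and continuous, and that the levels depend only on past errors and independent randomness. Past errors depend on the scores only through their ranks, which are independent of the order statistics. So given $a_t$, we have $p_t\sim\mathrm{Beta}(k_t,t-k_t)$, read as a point mass if $k_t\in\{0,t\}$.

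The variance of this law is at most $a_t(1-a_t)/t$, and its squared bias is at most $2a_t(1-a_t)/t$. Hence $\mathbb E\,\mathrm{kl}(p_t,a_t)\le3/t$. Since
$$\mathbb E\log\ell(a_t,\mathrm{err}_t)=\mathbb E\big[\mathrm{kl}(p_t,\alpha)-\mathrm{kl}(p_t,a_t)\big],$$
Pinsker's inequality gives
$$2\sum_t\mathbb E(p_t-\alpha)^2\le\mathbb E\Lambda+3(1+\log T).\tag{13}$$

### 2.5 Putting it all together

*Proof of Theorem 2.* Pass the levels of Section 2.3 to either construction in Section 2.4. The errors are obedient, so Proposition 3 puts them in $A$.

The spending is at most $B+\log(2/v)$ with probability at least $1-\varepsilon$, and it is always at most $T\log(1/\alpha)$. As $\varepsilon\le1/T$, its positive part has mean at most $B+\log(2/v)+\log(1/\alpha)$. Now apply Proposition 4 and (13). The method uses $O(Tk^2)$ simulations in expectation, with $k$ as in Proposition 3. ∎

*Proof of Theorem 1.* One run of the rule in Section 2.2 makes $2nT$ conditional draws. Each is one coordinate of a log-concave law on a cube, whose potential satisfies $|\partial_t\varphi|\le\beta\|Uz\|_2\le3T$. Make each draw within total variation $1/(20nT)$. A run then takes polynomial time, and each event in (7) has probability at least $0.8$.

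Let $A'$ be the specification given by the first event in (7). To choose $B$, take the positive part of the median spending in $O(\log(1/\varepsilon))$ pilot simulations. With probability at least $1-\varepsilon/2$, we have both $B\le C(H+1)$ and $\mathbb P(\Lambda\le B)\ge0.4$. In that case the rule has $e\in A'$ and $\Lambda\le B$ with probability at least $v=0.2$.

Apply the construction of Theorem 2 to $A'$, with $\varepsilon/2$ in place of $\varepsilon$. Repeat the pilot whenever the initial selection is rejected, so that the expected running time is polynomial. Membership in $A'$ does not depend on the pilot being accurate, which gives (a). Parts (b)–(d) follow as in the previous proof, because $H\le1+2\Pi/\alpha^2$. ∎

## 3 Discussion

A kernel integrator that tracks a plan, with simulation supplying its saturation, approximates the optimal controller for every specification of the form (1).

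Theorem 2 also has a converse. Any method is a level rule: announce $1-q_t/b$, and feed the method a uniform score conditioned on the bit received. In simulation the scores are then i.i.d. uniform. With $\hat q_t=(1-\alpha)b$, inequality (10) gives $\mathbb E\Lambda_+\le C(1+\mathbb ER_T/b)$. So for efficiently checkable specifications, designing an efficient method for all sequences is equivalent, up to constants, to designing a rule that works on tossed coins.

**The discrepancy term is needed.** Charikar, Newman and Nikolov [CNN11] prove the following. Given $O(T)$ subsets of $\{1,\dots,T\}$, it is NP-hard to distinguish whether some $\pm1$ coloring balances every subset exactly, or every coloring has imbalance $\Omega(\sqrt T)$ on some subset.

Take $\alpha=1/2$, and put tolerance one on each subset. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method can promise an enlargement of $o(\sqrt T)$, whatever its regret. Here $\gamma_2(W)\le\sqrt T$, so (5) is tight on this family up to a logarithm.

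**Advance knowledge is needed.** If unit vectors $u_t\in\mathbb R^2$ are revealed online, an adversary can choose each one orthogonal to the current weighted error sum. That sum then has length at least $\alpha\sqrt T$ at the end, for every method. With the vectors known in advance, Theorem 1 keeps it at $O(\sqrt{\log T})$.

**Longer lead times.** The COVID-19 forecasts in [ACT23] are made four weeks ahead. Suppose that $q_t$ may use scores only up to time $t-D$. As in [WO02], run one copy of our controller on each residue class modulo $D$, keeping the same $\beta$.

Setting the other coordinates of $z$ to zero cannot increase $H$, by the symmetry argument behind (6). So each copy satisfies Theorem 1 with the original $\Pi$. Adding over the copies, (a) and (b) hold with an extra factor $D$.

The situation for arbitrary specifications is different. The next result is proved in Appendix A. It is in the spirit of Fortnow and Vohra's computationally hard forecast tests [FV09], but here the test sees only the errors.

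**Proposition 5.** *Let $\alpha=1/2$, and assume that one-way permutations exist. For infinitely many $T$ there are specifications $A_T$, decidable in polynomial time, with two properties.*

*(i) Every process with $\mathbb P(\mathrm{err}_t=1\mid\mathrm{err}_1,\dots,\mathrm{err}_{t-2})=1/2$ for all $t$ lies in $A_T$ with probability $1-e^{-\Omega(T)}$.*

*(ii) Every polynomial-time two-step-ahead method that always meets $A_T$ has $\mathbb ER_T=\Omega(bT)$ on some score sequence, against $\hat q_t=b/2$.*

Our results have limitations. The running time is a large polynomial, the constants are large, and we report no experiments. We do not know whether the factor $3/\alpha$ can be brought close to one. We also do not know whether Theorem 1 extends to one-sided constraints, or to weights that depend on i.i.d. covariates revealed online.

## A Hardness at lead time two

Here time is counted in bit operations, and a method reads the binary digits of $s_t/b$ on demand.

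*Proof of Proposition 5.* We use two standard objects.

- A binary code $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^n$ with $n=O(k)$, and a polynomial-time decoder that corrects $\delta n$ errors, for a constant $\delta\in(0,1/4)$ [Jus72].
- The Blum–Micali–Yao generator [Gol01, §3.4]. From a one-way permutation, it provides an efficiently computable permutation $F$ of $\{0,1\}^k$ and map $\Gamma:\{0,1\}^k\to\{0,1\}^{2n}$. For uniform $x$, the pair $(F(x),\Gamma(x))$ is computationally indistinguishable from $F(x)$ followed by independent uniform bits.

*The specification.* Let $T=6n$, and split time into three blocks of length $2n$. In the first and third blocks, take the XORs of consecutive disjoint pairs of errors. Decode these two strings to get $y'$ and $x'$, respectively. A sequence is excluded from $A_T$ exactly when $F(x')=y'$ and its second block agrees with $\Gamma(x')$ in at least three quarters of its positions.

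(i) The first block determines the only string that can matter, namely $\Gamma(F^{-1}(y'))$. Discard the first position of the second block. Azuma's inequality, applied separately to the odd and the even positions, shows that three-quarters agreement has probability $e^{-\Omega(T)}$.

(ii) Draw $x$ uniformly, and define reference bits $o_t$. In the second block they are $\Gamma(x)$. In the first and third blocks they are uniform subject to having pairwise XORs $\mathrm{Enc}(F(x))$ and $\mathrm{Enc}(x)$, respectively. Draw $s_t$ uniformly from $(b/2,b]$ if $o_t=1$, and from $(0,b/2]$ otherwise.

Every sequence within Hamming distance $\delta n$ of $o$ is excluded from $A_T$. So the probabilities $\delta_t=\mathbb P(\mathrm{err}_t\ne o_t)$ satisfy $\sum_t\delta_t\ge\delta n$.

In the first and third blocks, $s_t$ is uniform on $(0,b]$ and independent of $s_1,\dots,s_{t-2}$. It is therefore independent of $q_t$. Hence $\delta_t=\mathbb E|q_t-b/2|/b$, and the expected regret at time $t$ is
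$$\mathbb E(q_t-b/2)^2/(2b)\ge b\,\delta_t^2/2 .$$

The same would hold in the second block if $\Gamma(x)$ were replaced by uniform bits. Running the method through the first two blocks is a polynomial-time computation from $(F(x),\Gamma(x))$. So this replacement changes the block's expected number of disagreements by $o(1)$, and its expected regret by $o(b)$.

Applying the Cauchy–Schwarz inequality within each block, and then across the three blocks, gives
$$\mathbb ER_T\ge\frac{b\,(\delta n-o(1))^2}{2T}-o(b)=\Omega(bT).$$
The scores were drawn independently of the method, so some fixed score sequence attains this bound. ∎
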